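# The Minimax Cost in Yield of FDR-Controlled Survival Screening under Unknown Smooth Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much yield a procedure for selecting low-risk patients must give up to control the false discovery rate (FDR) with $n$ right-censored calibration observations. Censoring is conditionally independent, positivity holds, and the covariate, event and censoring densities are unknown members of a known $\beta$-Hölder ball in $d$ covariates. For levels $\alpha<1/3$, cohorts of at least a constant times $n$ patients, and risk curves that cross $\alpha$ regularly, the minimax loss of expected yield relative to the oracle threshold has order $n^{-\min\{1,\,4\beta/(2\beta+d)\}}$. This is the square of the doubly robust error bound of Sesia and Svetnik evaluated at the usual nonparametric rates. The lower bound applies to every procedure and holds at one fixed population, with a perfect score and covariate-independent censoring. A randomized threshold rule attains the rate for any fixed score, with finite-sample FDR control. For high-probability calibration, the minimax expected shortfall has the larger order $n^{-\min\{1/2,\,4\beta/(4\beta+d)\}}$. Between these rates we find the exact trade-off between expected yield and its stability. In particular, when $\beta\le d/4$, FDR control gives a better rate only if the yield fluctuates by more than the high-probability shortfall.

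## 1 Introduction

### 1.1 Background and Motivation

A trial of reduced treatment may wish to enroll as many patients as possible while keeping their event rate before a time $t_0$ below a level $\alpha$. An oracle would rank patients by a score and lower the threshold until the event rate reaches $\alpha$. A procedure that learns the threshold from censored data needs a safety margin, and the margin excludes eligible patients. We ask how small this loss can be.

Sesia and Svetnik (2025) study two guarantees for this problem. High-probability (HP) calibration keeps the event rate below $\alpha$ for all but a fraction $\delta$ of calibration samples. FDR calibration bounds the proportion of events among selected patients on average. In their experiments the second usually selects more patients.

Their FDR method applies the procedure of Benjamini and Hochberg (1995) to conformal p-values with augmented censoring weights. When a non-vanishing fraction of the cohort is selected, their Theorem 1 gives
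$$
\mathrm{FDR}\le\alpha+O\big(\mathcal S_n\mathcal L_n+n^{-1/2}\big),\tag{1}
$$
where $\mathcal S_n$ and $\mathcal L_n$ are the errors of the survival and censoring models. Suppose that both models are trained on about $n$ patients and converge at the usual rate $n^{-\beta/(2\beta+d)}$ for $\beta$-smooth functions of $d$ covariates. Then (1) calls for a margin of order $n^{-\min\{1/2,\,2\beta/(2\beta+d)\}}$.

We show that this margin can be squared, and that it cannot be reduced further.

### 1.2 Contributions

We make three contributions, all within the Hölder model of Section 2.1. Table 1 lists the rates.

First, we prove a lower bound for arbitrary procedures, including those that adapt to the cohort or do not threshold a score. For $\alpha<1/3$ and large cohorts, FDR control over the model costs an expected yield of order at least $n^{-\min\{1,\,4\beta/(2\beta+d)\}}$ at one explicit population (Theorem 1).

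Second, we attain this rate (Theorem 3). Our rule works with any fixed score and controls the FDR throughout the model, for all sample and cohort sizes. It requires the constants of the model, and its yield guarantee requires the risk curve to cross $\alpha$ regularly. The result covers every $\beta>0$, with an unknown covariate density, no smoothness in time, and no logarithmic factors.

Third, we compare the two guarantees. Under the same conditions we find the minimax shortfall of HP calibration (Theorems 2 and 4). We also find the best expected yield of an FDR procedure whose fluctuations are limited (Corollary 1).

**Table 1.** Exponents $p$ of the rates $n^{-p}$. The last three rows are minimax rates under the conditions of Corollary 1.

| | $\beta\le d/4$ | $d/4\le\beta\le d/2$ | $\beta\ge d/2$ |
|---|---|---|---|
| Margin in (1) | $\frac{2\beta}{2\beta+d}$ | $\frac{2\beta}{2\beta+d}$ | $\frac12$ |
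| HP control | $\frac{4\beta}{4\beta+d}$ | $\frac12$ | $\frac12$ |
| FDR control, fluctuations held to the HP rate | $\frac{4\beta}{4\beta+d}$ | $\frac{2\beta}{d}$ | $1$ |
| FDR control | $\frac{4\beta}{2\beta+d}$ | $\frac{4\beta}{2\beta+d}$ | $1$ |

### 1.3 Related Works

Conformal selection controls the FDR in finite samples for uncensored outcomes (Jin and Candès, 2023a), and a modification handles known covariate-shift weights (Jin and Candès, 2023b). Lim (2026) shows that the unmodified weighted procedure can exceed its level, and bounds the excess. Mary and Roquain (2022) study the power lost by calibrating on a finite null sample, and Huang (2026) studies second-order unbiased thresholds for error control in expectation. Reeve, Cannings and Samworth (2023) derive minimax regrets for subgroup selection under a pointwise high-probability constraint. None of these works determines the cost of an unknown nonparametric censoring law.

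The exponent $4\beta/(4\beta+d)$ is familiar from the estimation of integral functionals (Birgé and Massart, 1995) and of means with missing data (Robins et al., 2008, 2009, 2017), so its appearance for HP calibration is expected. We use random sign perturbations and higher-order U-statistics from that literature. The idea of estimating cubic terms at a coarser resolution than quadratic terms goes back to Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Some structure is needed for such gains: product bounds like the one in (1) are optimal for related functionals when only the errors of the fitted models are known (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2025).

Our lower bound uses the $\chi^2$ change-of-expectation inequality that underlies constrained risk and bias–variance bounds (Brown and Low, 1996; Efromovich and Low, 1996; Derumigny and Schmidt-Hieber, 2023). The optimal rule balances variance against bias, rather than squared bias, as also happens for coverage error (Calonico, Cattaneo and Farrell, 2018). To our knowledge, the exponent $4\beta/(2\beta+d)$ for FDR control and the trade-off with stability are new.

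## 2 Preliminaries

### 2.1 Notation, Data, and Main Assumptions

A patient has covariates $X\in[0,1]^d$, an event time $T>0$ and a censoring time $C>0$. For $n$ calibration patients we observe $O_i=(X_i,\tilde T_i,E_i)$, where $\tilde T_i=T_i\wedge C_i$ and $E_i=\mathbb I[T_i<C_i]$. For $m$ cohort patients we observe only $X_{n+1},\dots,X_{n+m}$. Write $S(t\mid x)$ and $G(t\mid x)$ for the conditional survival functions of $T$ and $C$, and $|B|$ for the Lebesgue measure of $B\subseteq[0,1]^d$.

Fix $\beta>0$ and put $\ell=\lceil\beta\rceil-1$ and $s=\beta/d$. The ball $\mathcal H(\beta,L)$ consists of the functions whose derivatives up to order $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

**Assumptions**

- **(A1)** The $n+m$ patients are i.i.d., and $T$ and $C$ are independent given $X$.
- **(A2)** $X$ has a density $f$, and $T$ and $C$ have conditional densities $f_T$ and $f_C$ on $(0,t_0]$. For all $x$, each of $f(x)$, $S(t_0\mid x)$ and $G(t_0\mid x)$ is at least $c>0$.
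- **(A3)** The functions $f$, $f_T(t\mid\cdot)$ and $f_C(t\mid\cdot)$ belong to $\mathcal H(\beta,L)$ for every $t\le t_0$.

Let $\mathcal P$ be the class of these populations.

### 2.2 Problem Statement

For a Borel set $B$, define
$$
\mu(B)=\mathbb P[X\in B],\qquad \theta(B)=\mathbb P[T\le t_0,\,X\in B],\qquad r(B)=\theta(B)/\mu(B),
$$
with $r(B)=0$ if $\mu(B)=0$. Fix a measurable score $\hat z$, which may have been fitted on independent data. Let $B_v$ be the set of volume $v$ on which the score is highest, with ties broken by $x_1$. These sets are nested. The *risk curve* $R$ is defined on $(0,1]$ by $R(\mu(B_v))=r(B_v)$.

Fix $\alpha\in(0,1)$ and $\kappa\in(0,1/2)$. We call $P\in\mathcal P$ *regular*, and write $P\in\mathcal P_\kappa$, if there is $u^*\in[\kappa,1-\kappa]$ such that:

1. $R(u^*)=\alpha$, and $(R(u)-\alpha)/(u-u^*)\ge\kappa$ for all $u\ne u^*$;
2. $R$ has a $\kappa^{-1}$-Lipschitz derivative on $[u^*-\kappa/2,\,u^*+\kappa/2]$.

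Then $u^*$ is the yield of the oracle threshold.

A *procedure* selects $\hat{\mathcal S}\subseteq\{1,\dots,m\}$ using all observed data and independent randomness. It is *FDR-valid* if
$$
\mathrm{FDR}:=\mathbb E\left[\frac{\#\{j\in\hat{\mathcal S}:T_{n+j}\le t_0\}}{1\vee\#\hat{\mathcal S}}\right]\le\alpha\qquad\text{for every }P\in\mathcal P.
$$
With $Y=\#\hat{\mathcal S}/m$, its *regret* and *fluctuation* at a regular population are
$$
\mathrm{Reg}=u^*-\mathbb E[Y],\qquad \tau=\big\{\mathbb E[(Y-u^*)^2]\big\}^{1/2}.
$$

An *inductive* procedure computes a set $\hat B$ without seeing the cohort and selects the patients in $\hat B$. For a fixed $\delta\in(0,1)$, it is *HP-valid* if $\mathbb P[r(\hat B)>\alpha]\le\delta$ for every $P\in\mathcal P$. We measure it by its *shortfall*
$$
\mathrm{Short}=\mathbb E\big[(u^*-\mu(\hat B))_+\big].
$$

The two losses differ for a reason. An FDR guarantee allows overshoots of $u^*$ to offset undershoots. Under an HP guarantee, a threshold that overshoots is a failure, and giving it credit would reward selecting everyone with probability $\delta$.

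The two rates in our results are
$$
\varepsilon_n=n^{-\min\{1,\,4s/(1+2s)\}},\qquad \eta_n=n^{-\min\{1/2,\,4s/(1+4s)\}}.
$$
They satisfy $\varepsilon_n\le\eta_n\le\sqrt{\varepsilon_n}$. All constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(\alpha,\beta,d,L,c,\kappa,t_0,\delta)$. In particular, they do not depend on the score. Proofs are in Supplement Section A2.

## 3 Lower Bounds for Arbitrary Procedures

### 3.1 A Hard Population

Given functions $p_1,p_2,p_3$ of $x$, define the population $P[p_1,p_2,p_3]$ as follows. The covariates are uniform, and given $X$ the two times are independent.

- $T$ is uniform on $(0,t_0/3)$ with probability $p_1$, on $(2t_0/3,t_0)$ with probability $p_2$, and on $(t_0,t_0+1)$ otherwise.
- $C$ is uniform on $(t_0,t_0+1)$ with probability $p_3$, and on $(t_0/3,2t_0/3)$ otherwise.

Let $\alpha<1/3$, $\gamma=(1+3\alpha)/2$ and $g(x)=\gamma x_1^2$. Set
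$$
P_0=P[g/2,\,g/2,\,1/2],\qquad \hat z(x)=1-x_1 .
$$
Under $P_0$ the score ranks patients perfectly and $C$ is independent of $(X,T)$. The risk curve is $R(u)=\gamma u^2/3$, so $u^*=\sqrt{3\alpha/\gamma}<1$.

By the *hard setting* we mean this level and score, with $L$ large enough and $c,\kappa$ small enough in terms of $(\alpha,\beta,d,t_0)$. In this setting $P_0\in\mathcal P_\kappa$.

A valid procedure must allow for the possibility that, at a fine covariate scale, patients prone to late events are also prone to dropping out. The next lemma shows how much risk can be hidden in this way.

**Lemma 1.** *In the hard setting there is $c_*>0$ with the following property. For each $\Delta>0$ in either range below, there are a set $\Omega$ with $|\Omega^c|\le u^*/8$ and a finite family in $\mathcal P$. All members have uniform covariates and the same conditional risk $g'(x)=\mathbb P[T\le t_0\mid X=x]$, which satisfies $g'\ge g+\Delta\mathbb I_\Omega$. If $Q$ is the average of their calibration laws and $\chi^2=\chi^2(Q\,\|\,P_0^n)$, then:*

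*(a) for $\Delta\le c_*n^{-1/2}$, the family can be chosen with $\chi^2\lesssim n\Delta^2$;*

*(b) for $\Delta\le c_*n^{-4s/(1+4s)}$, it can be chosen with $\chi^2\lesssim n^2\Delta^{2+1/(2s)}$.*

Because all members share the same conditional risk, learning which member generated the data does not help to rank patients. This lets us treat procedures that do not threshold the score.

### 3.2 The Cost of FDR Control

**Theorem 1.** *In the hard setting there are $c_0,C_0>0$ such that the following holds for all $n$, $m$ and $\alpha'\ge\alpha$. If a procedure has $\mathrm{FDR}\le\alpha'$ throughout $\mathcal P$, then at $P_0$,*
$$
\mathrm{Reg}+C_0\Big(\alpha'-\alpha+\frac1m\Big)\ \ge\ c_0\Big(\tau^2+\frac1n+\min\big\{(n\tau)^{-4s},\,n^{-4s/(1+4s)}\big\}\Big)\ \ge\ c_0\,\varepsilon_n .
$$

The two terms involving $\tau$ pull in opposite directions. Fluctuations waste yield because $R$ is convex. But a procedure with small fluctuations cannot react strongly to weak evidence of hidden risk, so it needs a large margin.

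The theorem covers procedures that fit their own models, provided that $n$ counts the training patients too. It also covers approximate control: in large cohorts, the regret and the worst-case FDR excess cannot both be $o(\varepsilon_n)$.

### 3.3 The Cost of High-Probability Control

**Theorem 2.** *In the hard setting, every HP-valid procedure has $\mathrm{Short}\gtrsim\eta_n$ at $P_0$.*

## 4 Calibration at the Optimal Rates

In this section the score and the level $\alpha\in(0,1)$ are arbitrary. Choose a noise level $\sigma\in[\eta_n,\sqrt{\varepsilon_n}]$ and put
$$
b=b_n(\sigma):=(n\sigma)^{-\min\{4s,\,2\}} .
$$
This function is decreasing in $\sigma$, with $b_n(\sqrt{\varepsilon_n})=\varepsilon_n$ and $b_n(\eta_n)\le\eta_n$. Hence
$$
n^{-1}\le\sigma^2\le b\le\sigma.\tag{2}
$$
For $n$ below a constant $n_0$, the procedures in this section select nobody.

### 4.1 Risk Estimation with Small Bias

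Define the excess $D(B)=\theta(B)-\alpha\mu(B)$, which is positive exactly when $r(B)>\alpha$.

**Proposition 1.** *Let $n\ge n_0$. For every Borel set $B$ with $|B|\ge\sigma$, there is an estimator $\hat D(B)$ based on $\lfloor n/5\rfloor$ patients such that, uniformly over $B$ and $P\in\mathcal P$,*
$$
\big|\mathbb E\hat D(B)-D(B)\big|\lesssim b,\qquad \mathbb E\big[(\hat D(B)-D(B))^2\big]\lesssim\sigma^2|B| .
$$

The estimator is constructed in Supplement Section A1. It needs no regularity of $B$, which is why any score can be used. The factor $|B|$ lets us estimate a slope from the thin set between two nearby thresholds.

### 4.2 Screening with Finite-Sample FDR Control

Inverting an estimated risk curve is a nonlinear operation and need not preserve a small bias. Algorithm 1 instead randomizes between two thresholds, so that the expected excess is linear in the mixing probability.

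Set $v_0=\kappa/(2L)$, $\kappa_1=c\kappa^2/16$ and $c_1=\alpha cv_0$. Let $\mathcal V$ be the set of multiples of $\sigma$ in $[v_0,1-v_0]$, and let $K$ be a large constant.

**Algorithm 1: FDR screening with a randomized threshold.**

1. Split the calibration data into five folds. Let $\hat D_1,\dots,\hat D_5$ be the corresponding estimators from Proposition 1.
2. Let $\tilde v$ be the largest $v\in\mathcal V$ at which the median of $\hat D_1(B_v),\hat D_2(B_v),\hat D_3(B_v)$ is at most zero. If there is none, take $\tilde v=\min\mathcal V$.
3. Compute $N=\hat D_4(B_{\tilde v})$. If $|N|>1/K$, return $\hat B=\emptyset$.
4. Put $a=N+K(b+N^2)$. Let $w$ be the smallest positive multiple of $\sigma$ with $\kappa_1w\ge|a|$. Set $v'=\tilde v-w$ if $a\ge0$, and $v'=\tilde v+w$ otherwise. Compute $\hat\rho=\hat D_5(B_{\tilde v}\triangle B_{v'})/w$.
5. If $\hat\rho\ge\kappa_1$, return $B_{v'}$ with probability $|a|/(w\hat\rho)$, and $B_{\tilde v}$ otherwise.
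6. If $\hat\rho<\kappa_1$, return $\emptyset$ with probability $2w/c_1$, and $B_{\tilde v}$ otherwise.

Here $a$ is the amount of excess to be removed. Step 6 removes it by occasional abstention when moving the threshold appears not to work. This preserves validity at populations that are not regular.

**Theorem 3.** *There are constants $K$ and $n_0$ such that, for every score, all $n,m$ and every $\sigma\in[\eta_n,\sqrt{\varepsilon_n}]$, Algorithm 1 is well defined and FDR-valid. Uniformly over $\mathcal P_\kappa$,*
$$
\mathrm{Reg}\lesssim b_n(\sigma),\qquad \tau^2\lesssim\sigma^2+1/m .
$$
*In particular, $\sigma=\sqrt{\varepsilon_n}$ gives $\mathrm{Reg}\lesssim\varepsilon_n$.*

### 4.3 Screening with High-Probability Control

Take $\sigma=\eta_n$ and run Steps 1–2. Return $B_v$ for the largest $v\in\mathcal V$ satisfying
$$
\hat D_4(B_v)+K\sigma\big(1+|v-\tilde v|/\sigma\big)^{2/3}\le0,\tag{3}
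$$
or $\emptyset$ if there is none. This is a weighted Bonferroni version of Learn-then-Test (Angelopoulos et al., 2025).

**Theorem 4.** *For suitable constants $K$ and $n_0$, rule (3) is HP-valid for every score and has $\mathrm{Short}\lesssim\eta_n$ uniformly over $\mathcal P_\kappa$.*

### 4.4 Relation between the Two Guarantees

**Corollary 1.** *In the hard setting there are constants $C_1,C_2$ such that, for $m\ge C_1n$,*
$$
\inf_{\text{FDR-valid}}\ \sup_{\mathcal P_\kappa}\mathrm{Reg}\asymp\varepsilon_n,\qquad \inf_{\text{HP-valid}}\ \sup_{\mathcal P_\kappa}\mathrm{Short}\asymp\eta_n .
$$
*For each $\sigma\in[\eta_n,\sqrt{\varepsilon_n}]$, the minimax regret among FDR-valid procedures with $\sup_{\mathcal P_\kappa}\tau\le C_2\sigma$ has order $b_n(\sigma)$.*

When $\beta\ge d/2$, regret of order $1/n$ is compatible with fluctuations of order $n^{-1/2}$. When $\beta<d/2$, Theorem 1 forces every rate-optimal FDR procedure to have $\tau\asymp\sqrt{\varepsilon_n}\gg\eta_n$ at $P_0$. When $\beta\le d/4$, we have $b_n(\eta_n)=\eta_n$. In this last regime, holding fluctuations to the HP rate removes the entire rate advantage of FDR control.

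## 5 Discussion

Under smoothness, the margin in (1) can be replaced by its square, and no procedure does better. The gain has two sources. Higher-order corrections reduce the bias, and a guarantee in expectation pays for the variance of an estimator rather than its standard deviation. The comparison is with the bound (1). We do not determine the exact regret of the algorithm of Sesia and Svetnik, which depends on how its models are trained.

Algorithm 1 is meant to establish the rate. It requires $(\beta,L,c)$ and a choice of $\kappa$, its constants are not optimized, and we have not evaluated it numerically. Dependence on the assumed smoothness is unavoidable: $P_0$ is infinitely smooth in $x$, yet validity over the $\beta$-smooth class costs $\varepsilon_n$ there. We leave open unequal smoothness of the event and censoring laws, and lower bounds for $\alpha\ge1/3$ or for small cohorts.

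## A1 Additional Methodological Details

This section constructs the estimator of Proposition 1. For $k\ge1$, let $\mathcal Q(k)$ be the coarsest dyadic partition of $[0,1]^d$ into at least $k$ congruent cubes. These partitions are nested, and their cells have side $\asymp k^{-1/d}$.

### A1.1 Reduction to a Polynomial Functional

Put $Z=(\tilde T,E)$ if $\tilde T\le t_0$, and $Z=\dagger$ otherwise. Let $\nu$ be Lebesgue measure on the two copies of $(0,t_0]$, plus a unit mass at $\dagger$. The density of $(X,Z)$ with respect to $dx\,d\nu$ is given by
$$
q(x,(t,1))=f(x)f_T(t\mid x)G(t\mid x),\qquad q(x,(t,0))=f(x)f_C(t\mid x)S(t\mid x),
$$
and $q(x,\dagger)=f(x)S(t_0\mid x)G(t_0\mid x)$. By (A3), all the functions $q(\cdot,z)$ lie in one ball $\mathcal H(\beta,L')$.

Write $z\succeq t$ if $z=\dagger$ or the time in $z$ is at least $t$. The following quantities are linear in $q(x,\cdot)$:
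$$
f(x)=\int q(x,z)\,d\nu,\qquad y(t,x)=\int_{z\succeq t}q(x,z)\,d\nu,\qquad F(t,x)=\int_0^tq(x,(t',1))\,dt'.
$$
We have $y=fSG\in[c^3,L]$, and
$$
\theta(B)=\int_Bf\,(1-e^{-\Lambda})\,dx,\qquad \Lambda(x)=\int_0^{t_0}\frac{F(dt,x)}{y(t,x)}\in[0,\log(1/c)].
$$

Use half of the fold, of size $n'$, for pilot estimates. For $x$ in a cell $A$ of $\mathcal Q(n^{1/4})$, let
$$
\hat y(t,x)=\frac{\#\{i:X_i\in A,\ \tilde T_i\ge t\}}{n'|A|},\qquad \hat F(t,x)=\frac{\#\{i:X_i\in A,\ \tilde T_i\le t,\ E_i=1\}}{n'|A|}.
$$
Clip $\hat y$ to $[c^3,L]$. Let $\hat\Lambda(x)$ be $\int_0^{t_0}\hat F(dt,x)/\hat y(t,x)$, clipped to $[0,\log(1/c)]$.

Set $\iota=(\beta\wedge1)/(5d)$ and $J=\lceil2/\iota\rceil$, and define
$$
\Lambda_J=\sum_{j=0}^{J-1}\int_0^{t_0}\frac{(\hat y-y)^j}{\hat y^{\,j+1}}\,dF,\qquad \tilde\theta(B)=\int_Bf\Big\{1-e^{-\hat\Lambda}\sum_{j=0}^{J-1}\frac{(\hat\Lambda-\Lambda_J)^j}{j!}\Big\}\,dx .
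$$
Expanding the powers writes $\tilde\theta(B)$ as a sum of boundedly many terms
$$
\int\!\!\int_BH(x,z_1,\dots,z_M)\prod_{i=1}^Mq(x,z_i)\,dx\,d\nu^M,\qquad 1\le M\le J^2.\tag{4}
$$
Each $H$ is known given the pilots. It is bounded by a constant, and it is constant in $x$ on the cells of $\mathcal Q(n^{1/4})$.

### A1.2 Estimation at Three Resolutions

Let $k=n^2\sigma^2|B|$. By (2) and $|B|\ge\sigma$, we have $n^{1/2}\le k\le n^2$. In particular, $H$ is constant in $x$ on the cells of $\mathcal Q(k^{1/2})$.

Define four orthogonal projections in $L^2([0,1]^d)$:

- $\Pi_0$ and $\Pi_1$ project onto piecewise polynomials of degree at most $\ell$ on $\mathcal Q(k^{1/2})$ and $\mathcal Q(k^{3/4})$, respectively.
- $\Gamma_1$ and $\Gamma_2$ project onto $\mathbb I_B$ times piecewise polynomials of degree at most $M\ell$ on $\mathcal Q(k^{3/4})$ and $\mathcal Q(k)$, respectively.

For $q_i=q(\cdot,z_i)$, write
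$$
e_i=q_i-\Pi_0q_i=e_i'+e_i'',\qquad e_i'=(\Pi_1-\Pi_0)q_i,\qquad e_i''=q_i-\Pi_1q_i .
$$
In (4), replace $\prod_iq_i$ by
$$
\sum_{I\subseteq\{1,\dots,M\},\ \#I\le3}A_I\prod_{i\notin I}\Pi_0q_i,\tag{5}
$$
where $A_\emptyset=1$, $A_{\{i\}}=e_i$ and, for $i<j<l$,
$$
A_{\{i,j\}}=e_i\,(\Gamma_2e_j),\qquad A_{\{i,j,l\}}=e_i'\,e_j\,(\Gamma_1e_l)+e_i''\,e_j'\,(\Gamma_1e_l)+e_i''\,(\Gamma_1e_j'')\,e_l' .
$$

On $B$ we have $\Gamma_1\Pi_0=\Gamma_2\Pi_0=\Pi_0$ and $\Gamma_1\Pi_1=\Pi_1$. So on $B$, (5) is a signed sum of boundedly many products $\prod_i\mathsf T_iq_i$, where each $\mathsf T_i$ is the identity or one of the four projections. Each product contains at most one identity and at most one $\Gamma$, and it has one of two forms:

- (i) at most two operators differ from $\Pi_0$, and they belong to $\{\mathrm{Id},\Gamma_2\}$;
- (ii) at most three differ from $\Pi_0$, and they belong to $\{\mathrm{Id},\Gamma_1,\Pi_1\}$.

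Write $\mathsf T(x,x')$ for the kernel of a finite-rank projection. For each product, define
$$
\Psi(O_1,\dots,O_M)=\int_BH(x,Z_1,\dots,Z_M)\prod_i\mathsf T_i(x,X_i)\,dx .
$$
If $\mathsf T_i=\mathrm{Id}$, this means evaluating the remaining integrand, including $\mathbb I_B$, at $x=X_i$. Given the pilots,
$$
\mathbb E\Psi=\int\!\!\int_BH\prod_i\mathsf T_iq_i\,dx\,d\nu^M .
$$

Split the second half of the fold into $J^2$ groups of equal size $n_1\asymp n$, discarding any remainder. Average $\Psi$ over all tuples whose $i$th member comes from group $i$. Summing these averages with their signs, over all terms (4), gives $\hat\theta(B)$. Finally, set $\hat D(B)=\hat\theta(B)-\alpha\hat\mu(B)$, where $\hat\mu(B)$ is the frequency of $B$ in the fold.

## A2 Mathematical Proofs and Auxiliary Theoretical Results

We use two standard results.

*The DKW inequality* (Massart, 1990). The empirical distribution function of $n$ i.i.d. variables is at uniform distance more than $x$ from the true one with probability at most $2e^{-2nx^2}$.

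*The Hoeffding decomposition* (van der Vaart, 1998, Section 11.4). Let $\bar\Psi$ average a square-integrable $\Psi$ over $M$ independent i.i.d. samples of size $n_1$, with one argument from each sample. Then
$$
\operatorname{Var}\bar\Psi\le\sum_{I\ne\emptyset}n_1^{-\#I}\,\mathbb E\big[\mathbb E(\Psi\mid O_i,\,i\in I)^2\big].\tag{6}
$$

### A2.1 Lower Bounds

**Proof of Lemma 1.** Under $P[p_1,p_2,p_3]$, an observation is an early event, a censoring before $t_0$, a late event, or a patient followed past $t_0$. The conditional probabilities of these categories are
$$
p_1,\qquad(1-p_1)(1-p_3),\qquad p_2p_3,\qquad(1-p_1-p_2)p_3 .
$$
Given $X$ and the category, the law of the observation does not depend on $(p_1,p_2,p_3)$. Likelihood ratios are therefore ratios of these probabilities.

*Part (a).* Take $\Omega=\{x_1\ge u^*/16\}$ and $g'=g\,(1+\Delta/\min_\Omega g)$, and use the single population $P[g'/2,g'/2,1/2]$. It belongs to $\mathcal P$ when $c_*$ is small. All four ratios are $1+O(\Delta)$, so $\chi^2\le(1+O(\Delta^2))^n-1\lesssim n\Delta^2$.

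*Part (b), Step 1: the family.* Fix a smooth function $\phi$ with values in $[0,1]$, supported in the open unit cube and equal to one on a set of volume at least $1-u^*/16$. Divide the cube into cells of side $h$, with $1/h$ an integer, and let $\phi_j$ be $\phi$ rescaled to cell $j$. For signs $\omega_j\in\{-1,1\}$, put
$$
\xi=h^\beta\sum_j\omega_j\phi_j,\qquad \psi=\frac{g(1-g)}{2-g}\,\xi^2,\qquad g'=g+\psi,
$$
$$
p_1=\frac g2(1+\xi),\qquad p_2=\frac g2(1-\xi)+\psi,\qquad p_3=\frac{(1+\xi)(1-g)}{2(1-g')} .
$$
The $\beta$-Hölder norm of $\xi$ is bounded uniformly in $h$ and $\omega$. For small $h$, the $p_i$ are valid probabilities and are smooth functions of $(x_1,\xi)$, with $p_3\ge1/4$ and $1-g'\ge(1-\gamma)/2$. These populations thus belong to $\mathcal P$.

Their conditional risk $p_1+p_2=g'$ does not depend on $\omega$. Let $\Omega=\{x_1\ge u^*/16,\ \sum_j\phi_j=1\}$. Then $|\Omega^c|\le u^*/8$, and $\psi\gtrsim h^{2\beta}$ on $\Omega$. Choose $h\asymp\Delta^{1/(2\beta)}$ so that $\psi\ge\Delta$ on $\Omega$.

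*Step 2: one observation carries no information.* Average over the sign of the cell containing $x$. The early event has mean probability $g/2$, and follow-up past $t_0$ has mean probability $(1-g)/2$. The late event has mean probability
$$
\frac{1-g}{2(1-g-\psi)}\Big\{\frac g2(1-\xi^2)+\psi\Big\}=\frac g4,
$$
because $(2-g)\psi=g(1-g)\xi^2$. These three values are those of $P_0$, and hence so is the fourth.

It follows that on cell $j$ the likelihood ratio against $P_0$ has the form $1+\omega_j\varphi(O)$, with $\varphi$ free of $\omega$. Each of the four ratios is $1+O(h^\beta)$, since $\psi/g\le\xi^2$. So $|\varphi|\lesssim h^\beta$.

*Step 3: the divergence.* Let $\lambda_j=\mathbb E_0[\varphi^2\,\mathbb I[X\in\text{cell }j]]\lesssim h^{2\beta+d}$. For independent uniform sign vectors $\omega$ and $\omega'$,
$$
1+\chi^2=\mathbb E\Big(1+\sum_j\omega_j\omega_j'\lambda_j\Big)^n\le\prod_j\cosh(n\lambda_j)\le\exp\{O(n^2h^{4\beta+d})\}.
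$$
The first inequality uses that the base is nonnegative, being an inner product of likelihood ratios. The exponent is $O(n^2\Delta^{2+1/(2s)})$, which is bounded in the stated range. This proves (b). ∎

**Proof of Theorem 1.** Let $V$ and $W$ be the averages of $g$ and of $\mathbb I_\Omega$ over the selected patients, both zero if nobody is selected. Put $R_*'=2\gamma u^*/3$. The cohort covariates have the same law under $P_0$ and under every alternative in Lemma 1.

*Step 1: the smallest risk at a given yield.* Let $F_m$ be the empirical distribution function of the first coordinates $U_1,\dots,U_m$ of the cohort. Let $D_m=\sup_{t\in[0,1]}|F_m(t)-t|$. By the DKW inequality, $\mathbb ED_m^2\le1/m$.

If $Y=u>0$, then
$$
uV\ge\gamma u^3-\frac\gamma m\sum_{j=1}^m(u^2-U_j^2)_+=\gamma u^3-2\gamma\int_0^utF_m(t)\,dt .
$$
Hence $V\ge\gamma Y^2/3-\mathcal J(Y)$, where
$$
\mathcal J(u)=\frac{2\gamma}u\int_0^ut\,\{F_m(t)-t\}\,dt,\qquad\mathcal J(0)=0 .
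$$
We have $|\mathcal J(u)|\le uD_m$, and differentiation shows that $\mathcal J$ is $3D_m$-Lipschitz. Also $\mathbb E\mathcal J(u^*)=0$.

Expand $\gamma Y^2/3$ about $u^*$, and use $3D_m|Y-u^*|\le\frac\gamma6(Y-u^*)^2+O(D_m^2)$. This gives
$$
\mathbb E_QV\ge\alpha+R_*'\,\mathbb E_Q[Y-u^*]+\frac\gamma6\,\mathbb E_Q[(Y-u^*)^2]-O(1/m).
$$

*Step 2: validity under the mixture.* If $Y\ge u^*/2$ and at most a fraction $u^*/4$ of the cohort lies outside $\Omega$, then $W\ge1/2$. By Chebyshev's inequality,
$$
\mathbb E_QW\ge\tfrac12-O\big(\mathbb E_Q[(Y-u^*)^2]+1/m\big).
$$
Given the cohort covariates, the cohort outcomes are independent of the selection. Averaging the FDR constraint over the family therefore gives $\alpha'\ge\mathbb E_Q[V+\Delta W]$. For $\Delta$ below a small constant, the last three bounds imply
$$
\mathbb E_Q\Phi\ge\frac\Delta2-(\alpha'-\alpha)-O(1/m),\qquad\Phi:=R_*'(u^*-Y)-\frac\gamma{12}(Y-u^*)^2 .
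$$

*Step 3: return to $P_0$.* Since $|\Phi|\le|Y-u^*|$, Cauchy–Schwarz gives $|\mathbb E_Q\Phi-\mathbb E_0\Phi|\le\chi\tau$. Therefore
$$
R_*'\,\mathrm{Reg}+(\alpha'-\alpha)+O(1/m)\ \ge\ \frac\Delta2+\frac{\gamma\tau^2}{12}-\chi\tau.\tag{7}
$$

First apply Lemma 1(a) with $\Delta=c'/n$. The right side of (7) is at least $\Delta/2-3\chi^2/\gamma$, which is at least $\Delta/4$ when $c'$ is small.

Next apply Lemma 1(b) with $\Delta=c'\min\{(n\tau)^{-4s},n^{-4s/(1+4s)}\}$. Now $\chi\tau\lesssim n\tau\Delta^{1/(4s)}\cdot\Delta$, so $\chi\tau\le\Delta/4$ for small $c'$. The right side of (7) is then at least $\Delta/4+\gamma\tau^2/12$.

Averaging these two conclusions proves the first inequality of the theorem. For the second, $\varepsilon_n=1/n$ when $s\ge1/2$. When $s<1/2$, we have $n^{-4s/(1+4s)}\ge\varepsilon_n$, and either $\tau^2\ge\varepsilon_n$ or $(n\tau)^{-4s}\ge\varepsilon_n$. ∎

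**Proof of Theorem 2.** Take $\Delta=c'\eta_n$, using Lemma 1(a) if $s\ge1/4$ and Lemma 1(b) otherwise. For small $c'$, we have $\chi\le(1-\delta)/2$ and $\Delta\le u^*$.

Let $B$ have volume $u\ge u^*-\Delta/2$. Among sets of this volume, $\{x_1\le u\}$ minimizes the integral of $g$. So under every alternative,
$$
r(B)\ge\frac{\gamma u^2}3+\Delta\,\frac{u-u^*/8}u\ge\alpha-\frac{R_*'\Delta}2+\frac{3\Delta}4>\alpha .
$$
The event $\{|\hat B|\ge u^*-\Delta/2\}$ thus has probability at most $\delta$ under $Q$. Under $P_0$ its probability is at most $\delta+\chi\le(1+\delta)/2$. Hence $\mathrm{Short}\ge(1-\delta)\Delta/4$. ∎

### A2.2 Risk Estimation

**Proof of Proposition 1.**

*Step 1: the pilots.* The counts in $\hat y$ and $\hat F$ are values of empirical distribution functions, after assigning an out-of-range time to patients who are not counted. Apply the DKW inequality in each cell and take a union bound. With probability at least $1-n^{-2}$, uniformly in $(t,x)$,
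$$
|\hat y-y|+|\hat F-F|\lesssim n^{1/4}\sqrt{\frac{\log n}n}+n^{-(\beta\wedge1)/(4d)}\lesssim n^{-\iota}.
$$
Before clipping,
$$
\hat\Lambda-\Lambda=\int(\hat y^{-1}-y^{-1})\,d\hat F+\int y^{-1}\,d(\hat F-F).
$$
On the same event both terms are $O(n^{-\iota})$. For the second, integrate by parts and use that $1/y$ is bounded, continuous and monotone in $t$.

The geometric series gives $\Lambda-\Lambda_J=\int(1-y/\hat y)^J\,y^{-1}dF=O(n^{-2})$. Taylor's theorem for the exponential then gives $|\tilde\theta(B)-\theta(B)|\lesssim n^{-2}$. Off this event, clipping ensures $|\tilde\theta(B)|\lesssim1$.

Steps 2 and 3 are conditional on the pilots and hold for all their values.

*Step 2: the bias.* Fix $z_1,\dots,z_M$. The projections $\Pi_0$ and $\Pi_1$ are bounded in supremum norm, by rescaling each cell to the unit cube. Local Taylor approximation then gives
$$
|e_i|+|e_i'|\lesssim k^{-s/2},\qquad|e_i''|\lesssim k^{-3s/4}.
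$$
Compare (5) with the exact expansion $\prod_iq_i=\sum_I\prod_{i\in I}e_i\prod_{i\notin I}\Pi_0q_i$. Terms with $\#I\ge4$ are $O(k^{-2s})$. For triples,
$$
e_ie_je_l=e_i'e_je_l+e_i''e_j'e_l+e_i''e_j''e_l'+e_i''e_j''e_l'',
$$
and the last product is $O(k^{-9s/4})$.

It remains to bound the effect of inserting a projection $\Gamma$. Each such error has the form
$$
\int_B\mathcal W\,\varphi_1\,(\varphi_2-\Gamma\varphi_2)\,dx .
$$
Here $\varphi_1$ and $\varphi_2$ are of type $e$ or $e''$. The weight $\mathcal W$ is the product of $H$, the factors $\Pi_0q_i$ and, for triples, one factor $e'$.

Let $\mathcal Q(k')$ be the partition used by $\Gamma$. On its cells, $\mathcal W$ is a polynomial of degree at most $(M-2)\ell$. Each of $\varphi_1,\varphi_2$ is uniformly within $O(k'^{-s})$ of a piecewise polynomial $\bar\varphi_1,\bar\varphi_2$ of degree at most $\ell$. So $\mathbb I_B\mathcal W\bar\varphi_1$ and $\mathbb I_B\bar\varphi_2$ lie in the range of $\Gamma$.

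By orthogonality, we may replace $\varphi_1$ by $\varphi_1-\bar\varphi_1$ in the integral. By best approximation, $\|\mathbb I_B(\varphi_2-\Gamma\varphi_2)\|_2\lesssim|B|^{1/2}k'^{-s}$. Cauchy–Schwarz now bounds the error by $O(\|\mathcal W\|_\infty|B|k'^{-2s})$.

For pairs, $k'=k$ and $\|\mathcal W\|_\infty\lesssim1$. For triples, $k'=k^{3/4}$ and $\|\mathcal W\|_\infty\lesssim k^{-s/2}$. Both give $O(|B|k^{-2s})$. Integrating over the finite measure $\nu^M$, we obtain
$$
\big|\mathbb E[\hat\theta(B)\mid\text{pilots}]-\tilde\theta(B)\big|\lesssim|B|k^{-2s}.
$$

*Step 3: the variance.* Fix a product $\prod_i\mathsf T_iq_i$ and a nonempty set $I$ in (6). Choose $i_*\in I$ to be the index of the identity if it lies in $I$. Otherwise choose an index with $\mathsf T_{i_*}\ne\Pi_0$ if there is one, and any index if not.

Fix all the $z_i$, and fix the $X_i$ for $i\in I\setminus\{i_*\}$. Before integration over the $z_i$ with $i\notin I$, the conditional expectation of $\Psi$ is the value at $X_{i_*}$ of $\mathsf T_{i_*}$ applied to
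$$
x\mapsto\mathbb I_B(x)\,H(x,z)\prod_{i\in I\setminus\{i_*\}}\mathsf T_i(x,X_i)\prod_{i\notin I}\mathsf T_iq_i(x).
$$
The operator $\mathsf T_{i_*}$ is an $L^2$ contraction, and $\int\mathsf T(x,x')^2dx'=\mathsf T(x,x)$ for a finite-rank projection. Since $q$ and $H$ are bounded and $\nu$ is finite,
$$
\mathbb E\big[\mathbb E(\Psi\mid O_i,\,i\in I)^2\big]\lesssim\sup_z\int_B\ \prod_{i\in I\setminus\{i_*\}}\mathsf T_i(x,x)\prod_{i\notin I}(\mathsf T_iq_i)^2\,dx .
$$

The factors involving $\Pi_0$, $\Pi_1$ or the identity are bounded pointwise:
$$
\Pi_0(x,x)\lesssim k^{1/2}\le n,\qquad\Pi_1(x,x)\lesssim k^{3/4},\qquad|\mathsf T_iq_i|\lesssim1 .
$$
There is at most one factor involving a $\Gamma$, and we integrate it:
$$
\int\Gamma_1(x,x)\,dx\lesssim k^{3/4},\qquad\int\Gamma_2(x,x)\,dx\lesssim k,\qquad\int(\Gamma q_i)^2\,dx\le\int_Bq_i^2\,dx\lesssim|B| .
$$
By (i), (ii) and the choice of $i_*$, the contribution of $I$ to (6) is at most a constant times
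$$
\frac{|B|}n\Big(1+\frac{k^{3/4}}n\Big)^2,\qquad\frac{k^{3/4}}{n^2}\Big(1+\frac{k^{3/4}}n\Big),\qquad\text{or}\qquad\frac k{n^2},
$$
according as $I\setminus\{i_*\}$ contains no $\Gamma$, contains $\Gamma_1$, or contains $\Gamma_2$. Since $k\le n^2$, we have $k^{3/2}/n^3\le k/n^2$. Thus
$$
\operatorname{Var}(\hat\theta(B)\mid\text{pilots})\lesssim|B|/n+k/n^2\lesssim\sigma^2|B| .
$$

*Conclusion.* For any $s'\le s$,
$$
|B|k^{-2s}\le|B|^{1-2s'}(n\sigma)^{-4s'} .
$$
With $s'=s\wedge\frac12$, the right side is at most $b$. With $s'=s\wedge\frac14$, it is at most $|B|^{1/2}(n\eta_n)^{-4s'}=|B|^{1/2}\eta_n\le|B|^{1/2}\sigma$.

Step 1 adds $O(n^{-2})$ to the bias and to the mean squared error, and $n^{-2}\le\sigma^3\le\min\{b,\sigma^2|B|\}$. Finally, $\hat\mu(B)$ is unbiased with variance $O(|B|/n)$. ∎

### A2.3 Calibration

We first record some consequences of regularity. Define $v^*$ by $\mu(B_{v^*})=u^*$.

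**Lemma 2.** *Let $P\in\mathcal P_\kappa$ and $n\ge n_0$. Then $v^*\in[2v_0,1-2v_0]$, and:*

*(a) for $v\ge v_0$, $D(B_v)$ has the sign of $v-v^*$, and $|D(B_v)|\asymp|v-v^*|$;*

*(b) if $v_1<v_2$ are both within $\kappa^3/(16L)$ of $v^*$, then $D(B_{v_2}\setminus B_{v_1})\ge2\kappa_1(v_2-v_1)$;*

*(c) the point $\tilde v$ from Step 2 of Algorithm 1 satisfies $\mathbb E[(\tilde v-v^*)^2]\lesssim\sigma^2$.*

**Proof.** The map $v\mapsto u=\mu(B_v)$ has slopes in $[c,L]$, which locates $v^*$. Part (a) follows from $D(B_v)=u\{R(u)-\alpha\}$, regularity, and the bound $|D(B)|\le L|B|$ for all $B$.

For (b), the function $uR(u)$ is nondecreasing and 1-Lipschitz, so $|R'(u)|\le1/u$. If $|u-u^*|\le\kappa^3/16$, then $u\ge\kappa/2$, $R'(u)\ge\kappa/2$ and $|R(u)-\alpha|\le\kappa^2/8$. The derivative of $u\{R(u)-\alpha\}$ is therefore at least $\kappa^2/8$. Multiplying by the minimal slope $c$ gives $2\kappa_1$.

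For (c), take $n_0$ large enough that $\sigma\le v_0$. The median at $v\ne v^*$ can fall on the wrong side of zero only if two of three independent estimates do. By (a) and Chebyshev's inequality, this has probability $O(\sigma^4/|v-v^*|^4)$.

Let $x\ge2\sigma$. If $\tilde v>v^*+x$, the median is wrong at some grid point beyond $v^*+x$. A union bound gives probability $O(\sigma^3/x^3)$. If $\tilde v<v^*-x$, the median is wrong at the grid point in $[v^*-x,\,v^*-x+\sigma)$, which has probability $O(\sigma^4/x^4)$. Integrating these tails proves (c). ∎

**Proof of Theorem 3.** In Steps 1–3, the implied constants do not depend on $K$. We choose $K$ first, and then $n_0$ so that $K^2b\le1$ and $\sigma\le v_0$ for $n\ge n_0$. For $n<n_0$ the claims are trivial.

*Step 1: notation and moments.* Suppose that the algorithm passes its Step 3. Then $|a|\le2|N|+Kb$ and $w\le\sigma+|a|/\kappa_1$. By (2),
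$$
w^2\lesssim b+N^2\le2/K^2.\tag{8}
$$
For large $K$ this gives $w\le c_1/2\le v_0/2$. Hence $v'\in[v_0/2,1]$, and both randomization probabilities lie in $[0,1]$.

Write $\tilde D=D(B_{\tilde v})$, $\tilde\mu=\mu(B_{\tilde v})\ge cv_0$ and $\rho=D(B_{\tilde v}\triangle B_{v'})/w$. Define
$$
\zeta_1=N-\tilde D,\qquad\zeta_2=\hat\rho-\rho,\qquad\zeta=-\zeta_1+\frac{a\,\zeta_2}{\rho\vee\kappa_1},\qquad\Xi=\zeta_1^2+w\zeta_2^2 .
$$
If the algorithm stops at its Step 3, set $a=w=\zeta_2=0$, so that $\zeta=-\zeta_1$.

Apply Proposition 1 to the fourth fold given $\tilde v$, and to the fifth fold given $(\tilde v,N)$. The conditional mean and second moment of $\zeta_1$ are $O(b)$ and $O(\sigma^2)$. Those of $\zeta_2$ are $O(b/w)$ and $O(\sigma^2/w)$. Since $|a|\le\kappa_1w$,
$$
|\mathbb E[\zeta\mid\tilde v]|\lesssim b,\qquad\mathbb E[\Xi\mid\tilde v]\lesssim\sigma^2,\qquad\zeta^2\le2\Xi,\qquad|\zeta+\zeta_1|\le w|\zeta_2|\le w+\Xi.\tag{9}
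$$
Whenever the algorithm passes its Step 3, the definition of $a$ also gives
$$
\tilde D=a-\zeta_1-K(b+N^2).\tag{10}
$$

*Step 2: a bound in each branch.* Let $\mathbb E'$ average over the final randomization only, and put $\mathcal U=\tilde\mu\,\mathbb E'[r(\hat B)-\alpha]$.

Suppose first that $\hat\rho\ge\kappa_1$. For either sign of $a$, (10) gives
$$
\mathbb E'D(\hat B)=\tilde D-a\rho/\hat\rho=-\zeta_1+a\zeta_2/\hat\rho-K(b+N^2).
$$
Since $|\hat\rho^{-1}-(\rho\vee\kappa_1)^{-1}|\le|\zeta_2|/\kappa_1^2$, it follows that
$$
\mathbb E'D(\hat B)=\zeta-K(b+N^2)+O(\Xi).\tag{11}
$$
Moreover, $\tilde\mu/\mu(B_{v'})=1+O(w)$ and $|D(B_{v'})|\le|N|+|\zeta_1|+Lw$. So $\mathcal U$ differs from $\mathbb E'D(\hat B)$ by $O(w^2+N^2+\zeta_1^2)$. By (8),
$$
\mathcal U\le\zeta-K(b+N^2)+O(b+N^2+\Xi).\tag{12}
$$

Suppose next that $\hat\rho<\kappa_1$. With $\pi=2w/c_1$,
$$
\mathcal U=(1-\pi)\tilde D-\pi\alpha\tilde\mu\le\tilde D-2w+O(w|\tilde D|).
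$$
By (9), (10) and $|a|\le w$, we have $\tilde D-2w\le\zeta+\Xi-K(b+N^2)$. Also $w|\tilde D|\lesssim w^2+N^2+\zeta_1^2$. So (12) holds in this branch too.

Finally, suppose that the algorithm stops at its Step 3. Then
$$
\mathcal U=-\alpha\tilde\mu\le-c_1\le\zeta-\frac{c_1}2+\frac{\zeta^2}{2c_1},
$$
and $Kb\le1/K\le c_1$ for large $K$.

*Step 3: validity.* For large $K$, all three branches satisfy $\mathcal U\le\zeta-Kb/2+O(\Xi)$. By (9) and $\sigma^2\le b$,
$$
\mathbb E[\mathcal U\mid\tilde v]\le O(b)-Kb/2\le0 .
$$
Since $\tilde\mu$ is a positive function of $\tilde v$, we obtain $\mathbb E[r(\hat B)]\le\alpha$.

Condition on $\hat B$ and on which cohort members fall in it. If any do, the expected false discovery proportion is $r(\hat B)$, and otherwise it is zero. Thus $\mathrm{FDR}\le\mathbb E[r(\hat B)]\le\alpha$ for every $P\in\mathcal P$ and every $m$.

*Step 4: fluctuation.* Now let $P\in\mathcal P_\kappa$, and allow constants to depend on the chosen $K$. Lemma 2 and (9) give $\mathbb EN^2\lesssim\sigma^2$. Since $b\le\sigma$, we have $w\lesssim\sigma+|N|$, and so $\mathbb Ew^2\lesssim\sigma^2$. The algorithm stops at its Step 3 with probability at most $K^2\,\mathbb EN^2\lesssim\sigma^2$.

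Let $\mathcal E$ be the event that the algorithm uses its Step 6. On $\mathcal E$, either $\rho<2\kappa_1$ or $|\zeta_2|>\kappa_1$. By Lemma 2(b), the first case requires $|\tilde v-v^*|+w>\kappa^3/(16L)$, which has probability $O(\sigma^2)$. In the second case, $w\le\Xi/\kappa_1^2$. Consequently
$$
\mathbb E[w\,\mathbb I_{\mathcal E}]\lesssim\sigma^2,\qquad\mathbb P[\hat B=\emptyset]\lesssim\sigma^2 .
$$
If $\hat B\ne\emptyset$, then $|\mu(\hat B)-u^*|\le L(|\tilde v-v^*|+w)$. Therefore
$$
\mathbb E[(\mu(\hat B)-u^*)^2]\lesssim\sigma^2.\tag{13}
$$
Given $\hat B$, the count $mY$ is binomial with mean $m\mu(\hat B)$. This proves the bound on $\tau$.

*Step 5: regret.* In every branch,
$$
\mathbb E'D(\hat B)\ge\zeta-O\big(b+N^2+\Xi+w\,\mathbb I_{\mathcal E}\big).
$$
In the first branch this is (11). In the second, $\mathbb E'D(\hat B)=(1-\pi)\tilde D\ge\tilde D-O(w)$, and we apply (9) and (10). In the third, $0\ge\zeta-1-\zeta^2/4$ and $1<K^2N^2$. Taking expectations gives $\mathbb ED(\hat B)\ge-O(b)$.

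By regularity, for all $u\in[0,1]$,
$$
u\{R(u)-\alpha\}\le u^*R'(u^*)(u-u^*)+O\big((u-u^*)^2\big),
$$
where the left side is zero at $u=0$. Near $u^*$ this is Taylor's theorem, and elsewhere it follows from boundedness. Substitute $u=\mu(\hat B)$, take expectations, and use (13) and $u^*R'(u^*)\ge\kappa^2$. We obtain
$$
\mathrm{Reg}=u^*-\mathbb E\mu(\hat B)\lesssim b+\sigma^2\lesssim b .\qquad∎
$$

**Proof of Theorem 4.** Condition on $\tilde v$. A grid point with $D(B_v)>0$ and $|v-\tilde v|=j\sigma$ satisfies (3) with probability $O(K^{-2}(1+j)^{-4/3})$, by Proposition 1 and Markov's inequality. The sum over the grid is at most $\delta$ for large $K$. This proves validity.

Now let $P\in\mathcal P_\kappa$. Let $\hat v$ be the returned volume, and put $x_0=C'(\sigma+|\tilde v-v^*|)$ for a large constant $C'$. For $x_0\le x\le v_0$, choose a grid point $v\in[v^*-x,\,v^*-x/2]$. Lemma 2(a) gives $D(B_v)\le-c'x$ for a constant $c'>0$.

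The margin in (3) at this point is at most $K\sigma^{1/3}(2x)^{2/3}$, which is at most $c'x/2$ when $C'$ is large. Hence
$$
\mathbb P[v^*-\hat v>x\mid\tilde v]\lesssim\sigma^2/x^2 .
$$
If $x_0\le v_0$, monotonicity extends this bound to $v_0\le x\le1$, and integration gives $\mathbb E[(v^*-\hat v)_+\mid\tilde v]\lesssim x_0$. If $x_0>v_0$, the same conclusion is trivial. By Lemma 2(c), $\mathrm{Short}\le L\,\mathbb E(v^*-\hat v)_+\lesssim\sigma=\eta_n$. ∎

**Proof of Corollary 1.** The upper bounds are Theorems 3 and 4. For the constrained problem, $1/m\lesssim1/n\le\sigma^2$, so Algorithm 1 has $\tau\le C_2\sigma$ for a constant $C_2$.

For the lower bounds, take $\alpha'=\alpha$ in Theorem 1 and choose $C_1=2C_0/c_0$. The term $C_0/m$ is then at most half of the middle expression in that theorem. Together with Theorem 2, this gives the two unconstrained rates.

Finally, let $\tau\le C_2\sigma$. If $s\ge1/2$, then $b_n(\sigma)=1/n$ and the bound follows. If $s<1/2$, then $\sigma\ge\eta_n\ge n^{-4s/(1+4s)}$ implies $b_n(\sigma)=(n\sigma)^{-4s}\le n^{-4s/(1+4s)}$. The minimum in Theorem 1 is therefore at least a constant times $b_n(\sigma)$. ∎
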